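\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\title{Equilibrium abandonment in an observable $M/G/1$ queue without aging assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an observable $M/G/1$ queue whose identical customers have a linear waiting cost and may renege at any time. Sherzer and Kerner described its Nash equilibrium by two finite sequences of thresholds, assuming service times with increasing mean residual life. We remove this assumption. For every distribution of positive service times with a finite mean, we prove that such an equilibrium exists, provided that customers who have not yet seen a service completion may randomize their thresholds. The other thresholds are deterministic and follow from a scalar recursion. Under a tie-breaking convention, every stable symmetric equilibrium based on observing the line ahead has this form. Randomization cannot be dropped, even for decreasing hazard rates. It is not used if the hazard rate decreases strictly and by a factor of at most $2$, but for every factor above $3$ there is an example with no equilibrium in deterministic thresholds.
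\end{abstract}

\section{Introduction}

How long a customer is willing to stand in line depends on what the line tells him about his remaining wait. The line is in turn shaped by the patience of earlier customers. Patience is therefore naturally modeled as the outcome of a game, and the first questions are whether this game has an equilibrium and what form the equilibrium takes.

Naor~\cite{Naor} showed that in the observable $M/M/1$ queue customers join below a threshold queue length, and then have no reason to leave. Rational abandonment from unobservable Markovian queues was studied by Hassin and Haviv~\cite{HH}, where the reward expires, and by Mandelbaum and Shimkin~\cite{MS}, where a customer may have been discharged without knowing it. Haviv and Ritov~\cite{HR} and Shimkin and Mandelbaum~\cite{SM} treated nonlinear costs, and the former found equilibria with random patience. Cripps and Thomas~\cite{CT} analyzed an observable discrete-time queue whose server may be broken. There, customers learn from those ahead of them, and one abandonment can set off many. Reneging from an observable feedback queue with exponential service is treated in~\cite{FTW,TW}.

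With general service times, the queue length also carries information about the age of the current service. Kerner~\cite{Kerner} computed the equilibrium joining probabilities when reneging is forbidden, and showed that they can be mixed and need not be unique. The work closest to ours is that of Sherzer and Kerner~\cite{SK}, who allowed reneging and assumed an increasing mean residual life (IMRL). Their main theorem states that the equilibrium consists of two finite sequences of deterministic thresholds: $T_n$ for customers who have seen a service completion, and $S_n$ for those who have not. They worked out the beliefs of the latter for systems of up to three customers, and expressed the belief that no general solution is available for nonmonotone hazard rates.\footnote{Our references to statements and numbers in~\cite{SK} are to its arXiv version.}

In this study we assume only that service times are positive and have a finite mean. The distribution may have atoms, an oscillating hazard rate or an infinite variance. Theorem~\ref{thm:main} shows that an equilibrium with two finite threshold sequences always exists if the $S_n$ are allowed to be random. It gives necessary and sufficient conditions on the $S_n$, in terms of one linear recursion that covers all queue lengths. It also shows that, under a tie-breaking convention, there are no other stable symmetric equilibria in which customers act on the line ahead of them.

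Our results also correct~\cite{SK} within the IMRL class, in two respects. First, the thresholds must account for the option of leaving later, and this changes their values. Second, deterministic thresholds are not sufficient: Theorem~\ref{thm:pure} gives examples with a decreasing failure rate (DFR), hence with IMRL, in which no such profile is an equilibrium. The same theorem gives a class of DFR distributions for which the thresholds are deterministic.

The two customer types, the form of the profile and the rule that a customer follows any abandonment ahead of him are taken from~\cite{SK}. So is the idea that this rule holds because earlier customers are better informed, which is also central to~\cite{CT}. Lemma~\ref{lem:follow} turns that idea into a proof for the present model.

Section~\ref{sec:model} defines the game and the threshold profiles. Section~\ref{sec:results} contains the analysis, the two theorems and a numerical example. Section~\ref{sec:conc} concludes, and the nonexistence proof is in Appendix~\ref{app}.

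\section{Model formulation}\label{sec:model}

\subsection{Model description}

Customers arrive in a Poisson process of rate $\lambda>0$ and are served by one server in order of arrival. Service times are independent copies of a variable $X$ with cdf $F$ and tail $\bF=1-F$. Throughout,
\[
F(0)=0,\qquad \bar x=\E X<\infty .
\]
A customer pays $C>0$ per unit of time in line and receives $V>0$ on entering service. We divide payoffs by $C$ and write $v=V/C$.

A customer is in \emph{position} $n$ if $n$ customers are ahead of him, including the one in service. He sees his position on arrival and measures time from then on. He also sees all later \emph{events} ahead of him, that is, completions and abandonments. (Looking behind is discussed in Remark~\ref{rem:behind}.) A \emph{strategy} is a stopping time for these observations and a private source of randomness. The customer leaves at that time if he is still waiting, and leaving at time $0$ is balking. At any one instant a completion comes first, and decisions are then taken from the head of the line backwards.

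As in~\cite{SK}, a waiting customer is of \emph{type i} if he has seen a completion, and of \emph{type ii} otherwise.

\subsection{Utility function}

A strategy $\sigma$ is \emph{stable} if, when everybody uses it, the number of arrivals in a busy period has a finite mean. For such a $\sigma$, let $Y_i(\sigma')$ be the payoff that customer $i$ would get if he alone used $\sigma'$, and put
\[
U(\sigma',\sigma)=\E\sum_i Y_i(\sigma')\in[-\infty,\infty).
\]
Sums over customers always run over the arrivals in one busy period generated by $\sigma$. Thus $U$ is the steady-state expected utility of a deviating customer, times a positive constant that does not depend on $\sigma'$. We write $U_n$ for the part of $U$ due to customers who arrive in position $n$. An \emph{equilibrium} is a stable $\sigma$ with $U(\sigma',\sigma)\le U(\sigma,\sigma)$ for all $\sigma'$. Since balking is possible, its payoff is finite.

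To describe all equilibria we need a convention on ties. An equilibrium $\sigma$ is \emph{prompt} if a customer who has seen an event does not linger when indifferent. Formally, $U(\sigma',\sigma)<U(\sigma,\sigma)$ whenever $\sigma'$ agrees with $\sigma$ before the first event seen, never leaves later than $\sigma$, and leaves earlier with positive probability. The convention is used only in Theorem~\ref{thm:main}(iv).

\subsection{Strategy profile}

Let $u_0=v$ and $T_0=\infty$. For $n\ge1$ define
\begin{equation}\label{eq:T}
\Phi_n(t)=u_{n-1}F(t)-\int_0^t\bF(x)\,dx,\qquad u_n=\max_{0\le t\le\infty}\Phi_n(t),
\end{equation}
and let $T_n$ be the smallest maximizer. It exists because $\Phi_n$ is upper semicontinuous on $[0,\infty]$. Also let
\[
\kappa=\inf_{t:\,F(t)>0}\ \frac{1}{F(t)}\int_0^t\bF(x)\,dx .
\]
This number is positive exactly when $F(t)=O(t)$ as $t\to0$.

\begin{lem}\label{lem:T}
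The sequence $T_n$ is nonincreasing and tends to $0$. Moreover, $0\le u_n\le F(T_n)u_{n-1}$ and $u_n\le(u_{n-1}-\kappa)^+$.
\end{lem}

\begin{proof}
The bounds follow from $\Phi_n(0)=0$ and $\Phi_n(t)\le(u_{n-1}-\kappa)F(t)$. Since $\Phi_{n+1}=\Phi_n-(u_{n-1}-u_n)F$, we have $\Phi_{n+1}(t)\le\Phi_{n+1}(T_n)$ for $t\ge T_n$. Hence $T_{n+1}\le T_n$. Finally, $\int_0^{T_n}\bF\le u_{n-1}-u_n$, which is summable, so $T_n\to0$.
\end{proof}

Let $G=(G_n)_{n\ge1}$ be a sequence of probability laws on $[0,\infty]$, and write $\bG_n(t)=G_n([t,\infty])$. The \emph{threshold profile} $\sigma(G)$ consists of three rules.
\begin{itemize}
\item[(a)] On arriving in position $n$, draw $S_n$ from $G_n$. Leave after $S_n$ time units if no event has occurred by then.
\item[(b)] After a completion that puts you in position $n$, leave after $T_n$ time units if no further event has occurred by then.
\item[(c)] Leave as soon as someone ahead of you abandons.
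\end{itemize}
Let $n_{\max}$ be the first $n$ for which $S_n=0$ almost surely, and $n_{\max}=\infty$ if there is none. The system never holds more than $n_{\max}$ customers.

\section{Results}\label{sec:results}

\subsection{Customers' best responses}

We begin with type i customers, who know the service age.

\begin{lem}\label{lem:typei}
Suppose that a completion puts a customer in position $n$, and that those ahead of him obey (b) and (c). Given the past, his expected further payoff is at most $u_n$ under any strategy, and it equals $u_n$ under (b) and (c).
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. While the new service lasts, the customer in position $j<n$ leaves at age $T_j$. Given the past and his private randomness, our customer's plan for this service is therefore an age $t$ at which to leave. While he stays, his position just before age $x$ is $n$ if $x\le T_{n-1}$, and is $j<n$ if $T_j<x\le T_{j-1}$. A completion seen from position $j$ is worth at most $u_{j-1}$. So his payoff is at most
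\[
\Phi_n(t\wedge T_{n-1})+\sum_{j=1}^{n-1}\bigl[\Phi_j(t\wedge T_{j-1})-\Phi_j(t\wedge T_j)\bigr].
\]
The $j$th bracket vanishes if $t\le T_j$. Otherwise it is nonpositive, because $T_j$ maximizes $\Phi_j$. This gives the bound $u_n$. Since $T_n\le T_{n-1}$, rules (b) and (c) yield $\Phi_n(T_n)=u_n$.
\end{proof}

We turn to rule (c). An \emph{extension of $\sigma$ below $n$} is a strategy that agrees with $\sigma$, except that it may stay longer when $\sigma$ abandons from a position smaller than $n$. Its \emph{extra payoff} is the expected payoff collected during this additional stay, summed over a busy period.

\begin{lem}\label{lem:follow}
Let $\sigma$ be stable, and suppose that no extension of $\sigma$ below $n$ has a positive extra payoff against $\sigma$. Then, for every strategy $\sigma'$, imposing rule (c) on $\sigma'$ does not decrease $U_n(\sigma',\sigma)$.
\end{lem}

\begin{proof}
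Number the customers in order of arrival. Suppose that customer $l$ alone uses $\sigma'$. If he arrives in position $n$ and stays beyond the first abandonment ahead of him, let $Z_l$ be the payoff he collects from then on. Otherwise let $Z_l=0$. We have to show that $\E\sum_lZ_l\le0$.

Let $E_{i,k}$ be the event that customer $l=i+k$ is in the first case, and that $i$ is the foremost customer who abandons at that instant. On this event both belong to the same busy period, and $i$ abandons from a position smaller than $n$. The events $E_{l-k,k}$, $k\ge1$, are disjoint and $Z_l\le v$. By stability we may therefore rearrange:
\begin{equation}\label{eq:rearr}
\E\sum_lZ_l=\sum_{k\ge1}\E\sum_iZ_{i+k}\one_{E_{i,k}}.
\end{equation}

Fix $k$ and consider the following strategy for customer $i$. He privately simulates $k$ Poisson arrivals after his own, together with their private randomness. He places them behind an imaginary copy of himself who uses $\sigma$. The first $k-1$ of them use $\sigma$ and the last uses $\sigma'$. As long as he waits, he can compute everything these customers see and do. He acts as his copy does, with one exception: if $E_{i,k}$ occurs in the simulation, he stays until the last simulated customer leaves or he himself enters service. This is an extension of $\sigma$ below $n$.

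Its extra payoff is unchanged if the simulated interarrival times and private variables are replaced by those of the actual customers $i+1,\dots,i+k$. Indeed, these have the same law and are independent of everything concerning the customers up to $i$. After this replacement, on $E_{i,k}$, either $i$ and $i+k$ leave unserved at the same time, or $i$ collects $v$ no later than $i+k$ stops waiting. In both cases the additional stay brings $i$ at least $Z_{i+k}$. Hence the $k$th term in~\eqref{eq:rearr} is at most the extra payoff of an extension, which is nonpositive.
\end{proof}

\begin{lem}\label{lem:nec}
Let $\sigma$ be an equilibrium that obeys (c). Consider a customer put in position $n\ge1$ by a completion, and let $\theta$ be the age at which he would leave if the new service lasted. Then $\theta$ maximizes $\Phi_n$ almost surely. Moreover, switching to (b) and (c) at this completion gives him the same expected payoff as $\sigma$.
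\end{lem}

\begin{proof}
The age $\theta$ is determined by the past and the private randomness of the customers present, so it is independent of the new service time. By (c), the customer stays in position $n$ until he leaves or the service ends. Induction on $n$ shows that his conditional expected payoff is at most $\Phi_n(\theta)\le u_n$.

Now suppose that the lemma holds for positions below $n$. Then nobody ahead of him leaves before age $T_{n-1}\ge T_n$, and the same applies after each later completion. Switching to (b) and (c) therefore yields $u_n$. This would be a profitable deviation unless $\sigma$ also yields $u_n$, and then $\Phi_n(\theta)=u_n$ almost surely.
\end{proof}

\subsection{The embedded Markov chain and the service age}

Suppose that everybody uses $\sigma(G)$. Start a service with $k$ customers waiting, counted before any decisions are taken, and imagine that this service never ends. We call the resulting process the \emph{frozen line}, and denote by $Q(x)$ the number waiting in it just before age $x$. By (c), no customer in the frozen line changes position. The real line agrees with it up to the independent age $X$. Hence the numbers waiting at successive service starts form a Markov chain with transitions $k\mapsto(Q(X)-1)^+$.

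Given a law of $k$, put $q_n=\Prob(k\ge n)$. For $0<a\le x$ we define two probabilities in the frozen line:
\begin{itemize}
\item $K_n(a,x)$ is the probability that $Q(a)=n-1$ and that these $n-1$ customers are all still waiting just before age $x$;
\item $M_n(a,x)$ is the probability that $Q(a)\ge n$ and that the first $n$ of these customers are all still waiting just before age $x$.
\end{itemize}
In particular, $M_0=1$.

\begin{prop}\label{prop:chain}
For every $G$, the profile $\sigma(G)$ is stable and the chain has a unique stationary law. For every law of $k$ and every $n\ge1$,
\begin{align}
K_n(a,x)&=M_{n-1}(a,x)-q_n\one\{a\le T_n,\ x\le T_{n-1}\}\notag\\
&\qquad-\lambda\int_0^aK_n(b,x)\bG_n(a-b)\,db,\label{eq:K}\\
M_n(a,x)&=q_n\one\{x\le T_n\}+\lambda\int_0^aK_n(b,x)\bG_n(x-b)\,db.\label{eq:M}
\end{align}
The law of $k$ is stationary if and only if
\begin{equation}\label{eq:q}
q_n=\int M_{n+1}(x,x)\,dF(x),\qquad n\ge1.
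\end{equation}
\end{prop}

\begin{proof}
Choose $j$ with $F(T_j)<1$. With probability $\alpha=\E[e^{-\lambda X};X>T_j]>0$, a service is longer than $T_j$ and contains no arrival. One such service leaves at most $j-1$ customers in the system, and each further one removes at least one. So, from any state, the busy period ends within $j$ services with probability at least $\alpha^j$. The stationary law therefore exists and is unique, and the number of services in a busy period has a finite mean $N$. Stability follows from Wald's identity.

An arrival at age $b$ has no effect on those ahead of him. As arrivals are Poisson, he takes position $n$ and is still there just before age $x$ with probability $K_n(b,x)\bG_n(x-b)$. Adding the case of a type i occupant gives~\eqref{eq:M}. To obtain~\eqref{eq:K}, subtract from $M_{n-1}(a,x)$ the probability that, in addition, position $n$ is occupied just before age $a$. The occupant is either of type i, in which case so are those ahead of him, or he arrived at some age $b<a$. Finally, \eqref{eq:q} says that $(Q(X)-1)^+$ has the law of $k$.
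\end{proof}

From now on $k$ has the stationary law. Define
\begin{align*}
A_n(w)&=\lambda\int_{(w,\infty)}K_n(x-w,x)\,dF(x),\\
B_n(w)&=\lambda\int_w^\infty K_n(x-w,x)\bF(x)\,dx,
\end{align*}
and
\begin{equation}\label{eq:Pi}
\Pi_n(s)=\int_0^s\bigl(u_{n-1}A_n(w)-B_n(w)\bigr)dw,\qquad 0\le s\le\infty .
\end{equation}
We have $A_n(w)\le\lambda\bF(w)$ and $B_n(w)\le\lambda\bar x$. Thus $\Pi_n$ is bounded above and finite for finite $s$, while $\Pi_n(\infty)=-\infty$ is possible. Since $\Prob(k=0)>0$, there is for each $n\le n_{\max}$ a $z>0$ such that $K_n(a,x)>0$ whenever $x\le z$. Consequently,
\begin{equation}\label{eq:pos}
B_n>0\ \text{ near }0\qquad\text{for } n\le n_{\max}.
\end{equation}

\begin{lem}\label{lem:payoff}
If $\sigma'$ obeys (a)--(c) with $S_n=s$, then $U_n(\sigma',\sigma(G))=N\,\Pi_n(s)$.
\end{lem}

\begin{proof}
Consider an arrival in position $n$ at age $a$. He pays for waiting until the service ends, someone ahead abandons, or age $a+s$ is reached. In the first case his further payoff is $u_{n-1}$, by Lemma~\ref{lem:typei}. Summing over the arrivals in one stationary service gives
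\[
\lambda\int_0^\infty\!\int_{(a,a+s]}K_n(a,x)\bigl[u_{n-1}\,dF(x)-\bF(x)\,dx\bigr]\,da .
\]
The substitution $w=x-a$ turns this into $\Pi_n(s)$. By regeneration, the expected sum over a busy period is $N$ times as large.
\end{proof}

The lemma leads to the condition
\begin{equation}\label{eq:fix}
G_n\ \text{is concentrated on the maximizers of }\Pi_n,\qquad n\ge1 .
\end{equation}
Through~\eqref{eq:q}, the function $\Pi_n$ involves the laws $G_j$ with $j\ge n$ as well. We therefore solve these conditions simultaneously.

\begin{prop}\label{prop:exist}
There is a sequence $G$ that satisfies~\eqref{eq:fix}.
\end{prop}

\begin{proof}
We use the Fan--Glicksberg theorem~\cite{Fan,Gl}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. The set of all sequences $G$, with coordinatewise weak convergence, is such a subset, and it is metrizable.

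Let $G^l\to G$. The corresponding stationary laws are tight, since for $j\le n$
\[
q^l_n\le F(T_j)+\Prob(\text{more than $n-j$ arrivals occur during a service})
\]
and $F(T_j)\to0$. Take a subsequence along which they converge. For fixed $x$, equation~\eqref{eq:K} is a Volterra equation in $a$. Its solution is the Neumann series, whose $r$th term is bounded by $(\lambda x)^r/r!$. Also, $\bG^l_n\to\bG_n$ almost everywhere. By dominated convergence and induction on $n$, the functions $K^l_n$ and $M^l_n$ converge pointwise to those that belong to $G$ and the limit law. Equation~\eqref{eq:q} passes to the limit, so the limit law is the stationary law for $G$. Hence $A_n^l\to A_n$ and $B^l_n\to B_n$ pointwise along the whole sequence.

The bounds on $A_n$ and $B_n$ now give $\Pi^l_n(t)\to\Pi_n(t)$ for finite $t$. Together with Fatou's lemma they also give $\limsup\Pi^l_n(s_l)\le\Pi_n(s)$ whenever $s_l\to s$ in $[0,\infty]$. Since $\Pi_n(\infty)=\lim_{t\to\infty}\Pi_n(t)$, every limit of maximizers of $\Pi^l_n$ maximizes $\Pi_n$. Each set of maximizers is nonempty and closed.

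Map $G$ to the set of sequences whose $n$th law is concentrated on the maximizers of $\Pi_n$, for every $n$. The values are nonempty and convex. The graph is closed, because each point in the support of a weak limit is a limit of points in the supports of the approximating laws. A fixed point satisfies~\eqref{eq:fix}.
\end{proof}

\subsection{The maximum length of the queue}

If $\kappa=0$, as for Weibull and gamma distributions with shape parameter below one, then $u_n>0$ for all $n$. A customer who knows that a service has just begun is then willing to wait in any position. We show that arrivals nevertheless balk at some finite length.

\begin{prop}\label{prop:finite}
If $G$ satisfies~\eqref{eq:fix}, then $n_{\max}<\infty$. If also $\kappa>0$, then $n_{\max}\le\lceil v/\kappa\rceil+1$.
\end{prop}

\begin{proof}
If $u_{n-1}=0$ and $n\le n_{\max}$, then $\Pi_n(s)<0$ for all $s>0$ by~\eqref{eq:pos}, so $n=n_{\max}$. With Lemma~\ref{lem:T}, this proves the bound. For the first assertion, suppose that $n_{\max}=\infty$. Then all $u_n$ are positive, and $u_n/u_{n-1}\to0$. We will show that the time scale on which $A_n$ varies shrinks at most geometrically, up to a term covered by the waiting cost.

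\emph{Step 1: basic inequalities.} As $K_n(a,x)$ is nonincreasing in $x$, the function $B_n$ is nonincreasing and $B_n(w)\ge\int_w^\infty A_n$. Requiring no arrivals in $[a,a+z)$ shows that $K_n(a+z,x)\ge e^{-\lambda z}K_n(a,x)$. Hence $e^{-\lambda w}A_n(w)$ is nonincreasing too.

Put $H_n(w)=\int_w^\infty A_n\bG_n$. A maximizer $s>w$ satisfies $\Pi_n(s)\ge\Pi_n(w)$. Averaging over $s$ with respect to $G_n$, we get
\begin{equation}\label{eq:tail}
u_{n-1}H_n(w)\ge\int_w^\infty B_n\bG_n\ge\int_w^\infty(y-w)A_n(y)\bG_n(y)\,dy .
\end{equation}
Next,
\[
\lambda\int_0^aK_n(b,x)\bG_n(x-b)e^{-\lambda(a-b)}db\le K_{n+1}(a,x)\le M_n(a,x),
\]
where the left side counts only the case of no arrivals between $b$ and $a$. Integrating these inequalities, and using~\eqref{eq:M}, \eqref{eq:tail} and $e^{-z}\ge1-z$, gives
\begin{gather}
\lambda(1-\lambda u_{n-1})H_n(w)\le A_{n+1}(w)\le\lambda\bigl(q_n+H_n(w)\bigr),\label{eq:A}\\
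B_{n+1}(w)\ge\lambda\int_w^\infty B_n(y)\bG_n(y)e^{-\lambda(y-w)}dy.\label{eq:B}
\end{gather}

\emph{Step 2: an induction.} Let $\epsilon=1/100$. Choose $n_0$ such that $\lambda u_{n-1}\le\epsilon$ and $F(T_n)\le\epsilon$ for $n\ge n_0$. For these $n$ we have $u_n\le\epsilon u_{n-1}$. Since $\Pi_{n_0}$ has a positive maximizer, \eqref{eq:pos} shows that $A_{n_0}$ is not almost everywhere zero. By Step~1 it has a finite positive limit at $0$. So there is a $d>0$ such that $e^{\lambda d}\le2$ and $\sup_{(0,d]}A_{n_0}\le4\inf_{(0,d]}A_{n_0}$. Put $d_n=10^{n_0-n}d$ and $g_n=\inf_{(0,d_n]}A_n$. We claim that for all $n\ge n_0$,
\begin{equation}\label{eq:inv}
A_n(w)\le4g_n+\frac{B_n(w)}{2u_{n-1}},\qquad 0<w\le d_n .
\end{equation}

This holds for $n_0$. Assume it for $n$, and let $s>0$ maximize $\Pi_n$. If $s\le d_n/2$, then $\Pi_n(2s)\le\Pi_n(s)$ gives $u_{n-1}g_n\le B_n(s)$. In this case $A_n\le5B_n/u_{n-1}$ on $(0,s]$. If $s>d_n/2$, then
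\[
4g_nd_{n+1}=g_n(d_n/2-d_{n+1})\le\int_{d_{n+1}}^sA_n .
\]
In both cases, for $0<w\le d_{n+1}\wedge s$,
\[
\int_w^sA_n\le2\int_{d_{n+1}}^{s\vee d_{n+1}}A_n+\frac5{u_{n-1}}\int_w^{s\wedge d_n}B_n .
\]
Put $\gamma=H_n(d_{n+1})$. Averaging over $s$ and applying~\eqref{eq:A} and~\eqref{eq:B}, we obtain
\begin{equation}\label{eq:step}
A_{n+1}(w)\le\lambda(q_n+2\gamma)+\frac{10B_{n+1}(w)}{u_{n-1}}
\end{equation}
for $0<w\le d_{n+1}$. This also holds for larger $w$, where $H_n(w)\le\gamma$.

To bound $q_n$, let $c=H_{n+1}(0)$. Equations~\eqref{eq:M} and~\eqref{eq:q} give $q_n=q_{n+1}F(T_{n+1})+c$, so $q_n\le2c$. Apply~\eqref{eq:tail} with index $n+1$ and $w=0$. It shows that $\int_0^\infty B_{n+1}\bG_{n+1}\le u_nc$. By Markov's inequality it also shows that $[0,2u_n]$ carries at least half of the integral defining $c$. Hence, by~\eqref{eq:step},
\[
\frac c2\le2\lambda u_n(2c+2\gamma)+\frac{10u_nc}{u_{n-1}}\le14\epsilon c+4\epsilon\gamma .
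\]
Thus $c\le\gamma/9$ and $q_n\le\gamma$. By~\eqref{eq:A}, $g_{n+1}\ge(1-\epsilon)\lambda\gamma$. The first term on the right of~\eqref{eq:step} is therefore at most $3\lambda\gamma\le4g_{n+1}$, and the second is at most $B_{n+1}(w)/(2u_n)$. This proves~\eqref{eq:inv} for $n+1$.

\emph{Step 3: the contradiction.} Since $u_n/u_{n-1}\to0$, there is an $n\ge n_0$ with $u_{n-1}<d_n/20$. For $0<w\le d_n/2$ we have $B_n(w)\ge\int_w^{d_n}A_n\ge g_nd_n/2$. So~\eqref{eq:inv} gives
\[
u_{n-1}A_n(w)\le\Bigl(\frac{8u_{n-1}}{d_n}+\frac12\Bigr)B_n(w),\qquad 0<w\le d_n/2 .
\]
For $s>d_n/2$ we also have
\[
\int_{d_n/2}^sA_n\le\frac2{d_n}\int_0^syA_n(y)\,dy\le\frac2{d_n}\int_0^sB_n .
\]
Together these give $\Pi_n(s)\le(10u_{n-1}/d_n-\frac12)\int_0^sB_n<0$ for every $s>0$. Hence $S_n=0$, contrary to $n_{\max}=\infty$.
\end{proof}

\subsection{The Nash equilibrium}

\begin{thm}\label{thm:main}
Let $\lambda,V,C>0$, and let $F$ be any distribution on $(0,\infty)$ with a finite mean. Let the $T_n$ be the smallest maximizers in~\eqref{eq:T}, and let $\Pi_n$ be given by~\eqref{eq:K}--\eqref{eq:Pi}.
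\begin{itemize}
\item[(i)] The profile $\sigma(G)$ is an equilibrium if and only if each $G_n$ is concentrated on the maximizers of $\Pi_n$.
\item[(ii)] Such an equilibrium exists.
\item[(iii)] Every such equilibrium has $n_{\max}<\infty$. It is thus described by the deterministic thresholds $T_1\ge\dots\ge T_{n_{\max}-2}$, whose values do not depend on $\lambda$, and the possibly random thresholds $S_1,\dots,S_{n_{\max}-1}$. If $F(t)=O(t)$ at $0$, then $n_{\max}\le\lceil V/(C\kappa)\rceil+1$.
\item[(iv)] Every prompt equilibrium coincides almost surely with one of these equilibria.
\end{itemize}
\end{thm}

\begin{proof}
(i) Necessity follows from Lemma~\ref{lem:payoff}. Conversely, assume~\eqref{eq:fix} and let $\sigma=\sigma(G)$. This profile is stable by Proposition~\ref{prop:chain}, and $U_n(\sigma,\sigma)=N\max\Pi_n$ is finite. We prove by induction on $n$ that $U_n(\sigma',\sigma)\le U_n(\sigma,\sigma)$ for every $\sigma'$.

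Take an extension of $\sigma$ below $n$, and split its extra payoff according to the customer's type at the moment when $\sigma$ abandons. The type i part is nonpositive by Lemma~\ref{lem:typei}. A type ii customer abandons from the position $j<n$ in which he arrived, so the type ii part is nonpositive by the induction hypothesis. (For $n=1$ both parts are empty.) By Lemma~\ref{lem:follow} we may therefore assume that $\sigma'$ obeys (c). By Lemma~\ref{lem:typei} we may also assume that it obeys (b). Before the first event, the customer has observed nothing except $n$ and the passage of time. Thus $\sigma'$ obeys (a) with some law of $S_n$, and Lemma~\ref{lem:payoff} gives $U_n(\sigma',\sigma)\le N\max\Pi_n$.

Parts (ii) and (iii) now follow from Propositions~\ref{prop:exist} and~\ref{prop:finite} and Lemma~\ref{lem:T}.

(iv) Let $\sigma$ be a prompt equilibrium. No extension of $\sigma$ has a positive extra payoff, so Lemma~\ref{lem:follow} applies for every $n$. Imposing (c) on $\sigma$ therefore does not lower its payoff. By promptness, it almost surely changes nothing, and we may assume that $\sigma$ obeys (c). By Lemma~\ref{lem:nec}, switching to (b) at the first completion preserves the payoff. It never delays a departure, because $T_n$ is the smallest maximizer. By promptness, $\sigma$ obeys (b) almost surely. As above, its behavior before the first event is of the form (a). Hence $\sigma$ coincides almost surely with some $\sigma(G)$, which is then an equilibrium.
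\end{proof}

\begin{remark}\label{rem:behind}
The equilibria $\sigma(G)$ remain equilibria if customers can also see the line behind them. Under $\sigma(G)$, what happens behind a deviating customer is determined by what he sees ahead, his own actions, and later arrivals with their private randomness. He could simulate all of this, so observing it does not help him.
\end{remark}

\subsection{When are the thresholds deterministic?}

Suppose that $F$ has a hazard rate $h$. Put $\phi_n=\Phi_n'=(u_{n-1}h-1)\bF$, so that
\begin{equation}\label{eq:dens}
\Pi_n(s)=\lambda\int_0^s\!\int_0^\infty K_n(a,a+w)\,\phi_n(a+w)\,da\,dw .
\end{equation}

\begin{thm}\label{thm:pure}
(i) Suppose that $h$ is strictly decreasing and $h(0)\le2h(\infty)$. Then, for all $\lambda,V,C$, the thresholds $S_1,\dots,S_{n_{\max}-1}$ are deterministic in every equilibrium $\sigma(G)$.

(ii) For every $L>3$ there are a nonincreasing hazard rate with $h(0)=Lh(\infty)>0$ and parameters $\lambda,V,C$ with the following property. No profile of the form (a)--(c) with deterministic thresholds is an equilibrium, whatever numbers are used for the two sequences.
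\end{thm}

\begin{proof}
(i) Let $m$ be the first index with $u_{m-1}h(\infty)<1$. For $n<m$ we have $\phi_n>0$, so $T_n=\infty$. By induction on $n<m$, nobody ahead of position $n$ abandons, $K_n(a,x)=K_n(a,a)>0$, the function $\Pi_n$ is strictly increasing, and $S_n=\infty$.

It follows that $B_m(w)=\lambda\int_0^\infty K_m(a,a)\bF(a+w)\,da$ and $A_m=-B_m'$. The function $\bF$ is strictly log-convex, and by H\"older's inequality so is $B_m$. Hence $A_m/B_m$ is strictly decreasing. As $\Pi_m'=B_m(u_{m-1}A_m/B_m-1)$, the maximizer of $\Pi_m$ is unique.

Finally, $\kappa\ge1/h(0)$ and $u_{m-1}<2/h(0)$. Lemma~\ref{lem:T} gives $u_m<1/h(0)$. Thus $\phi_{m+1}<0$ and $n_{\max}\le m+1$.

Part (ii) is proved in Appendix~\ref{app}.
\end{proof}

\subsection{Numerical result}

The example in~\cite{SK} has $\bF(t)=0.95e^{-t}+0.05e^{-t/5}$ and $v=4.85$. Here a positive $T_n$ solves $u_{n-1}h(T_n)=1$, that is,
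\[
T_n=\frac54\log\frac{95(u_{n-1}-1)}{5-u_{n-1}} .
\]
The recursion~\eqref{eq:T} gives the following rounded values.
\begin{center}
\begin{tabular}{c|ccccc}
$n$&1&2&3&4&5\\\hline
$u_{n-1}$&4.85&3.65&2.47&1.30&0.19\\
$T_n$&9.75&6.54&5.01&2.56&0
\end{tabular}
\end{center}
The value reported in~\cite{SK} is $T_1=7.73$. This is the age at which waiting \emph{until served} stops being worthwhile. At that age, however, $vh\approx1.12>1$, so waiting a little longer and then leaving is still profitable. The difference is the value of the option to leave later, which Proposition~2 of~\cite{SK} omits.

\section{Conclusions}\label{sec:conc}

The description of the equilibrium by two finite threshold sequences does not depend on an aging property of the service time. It holds for all positive service times with a finite mean, once type ii customers may randomize, and this proviso is needed already for DFR distributions. Three limitations remain.
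\begin{enumerate}
\item We characterize the threshold equilibria, but do not claim that they are unique.
\item For DFR distributions, Theorem~\ref{thm:pure} does not decide whether deterministic thresholds suffice when $2<h(0)/h(\infty)\le3$.
\item Lemma~\ref{lem:follow} uses the fact that all customers have the same ratio $V/C$. Heterogeneous customers would require a different argument.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:pure}(ii)}\label{app}

\paragraph{The example.} Since $L>3$, we can choose $p<1$ so close to $1$ that
\[
p+(1-p)L<1+\frac1p,\qquad 1+\frac1p+\frac1{p^2}<L .
\]
For instance, $L=5$ and $p=3/4$ will do. Let $\tau=-\log(1-p)$, and let $h=1$ on $[0,\tau)$ and $h=1/L$ on $[\tau,\infty)$. Then $F(\tau)=p$ and $\bar x=p+(1-p)L$. Take
\[
v=1+\frac1p+\frac{1+\varepsilon}{p^2},\qquad \varepsilon=\lambda^{-1/2}.
\]
We show that every sufficiently large $\lambda$ has the stated property.

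For large $\lambda$ we have $v<L$. So $\phi_n(x)=(u_{n-1}-1)e^{-x}$ before $\tau$, and $\phi_n<0$ after $\tau$. Hence $u_n=p(u_{n-1}-1)^+$, which gives
\[
u_1=1+\frac{1+\varepsilon}p,\qquad u_2=1+\varepsilon,\qquad u_3=p\varepsilon .
\]
Each $\Phi_n$ has a unique maximizer, namely $\tau$ for $n\le3$ and $0$ for $n\ge4$. By Lemma~\ref{lem:nec}, an equilibrium with deterministic thresholds coincides almost surely with some $\sigma(G)$. Each $S_n$ is then a number that maximizes $\Pi_n$. As $\phi_4<0$, nobody joins in position $4$, and $q_3=0$.

Suppose that such equilibria exist along a sequence $\lambda\to\infty$. Passing to a subsequence, we may assume that $\lambda S_n\to c_n\in[0,\infty]$ for $n\le3$ and that $q_1$ converges. The functions $\phi_n$ converge in $L^1$. By the choice of $p$, the integral $\int_0^\infty\phi_n=u_{n-1}-\bar x$ has a positive limit $\beta_n$ for $n=1,2$, and $\int_\tau^\infty\phi_1$ has a negative limit.

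\paragraph{Occupation probabilities.} Write $m_n(x)=M_n(x,x)=\Prob(Q(x)\ge n)$. For $n\le3$, equations~\eqref{eq:M} and~\eqref{eq:dens} give
\begin{gather}
0\le m_n(x)-q_n\one\{x\le\tau\}\le\lambda S_n,\label{eq:m}\\
0\le\Pi_n(S_n)=\int_0^\infty\bigl(m_n(x)-q_n\one\{x\le\tau\}\bigr)\phi_n(x)\,dx\le\lambda S_n\|\phi_n\|_1.\label{eq:W}
\end{gather}
We need three facts. Weak convergence below means convergence of the integrals against every $L^1$ function.

(F1) \emph{If $c_1=0$ or $c_2=0$, then $q_1\to0$. If $c_3=0$, then $q_2\to0$.}

Indeed, \eqref{eq:q} and~\eqref{eq:m} give $q_1\le\int m_n\,dF\le pq_1+\lambda S_n$ for $n=1,2$, and $q_2\le\lambda S_3$.

(F2) \emph{If $c_1,\dots,c_n>0$, then $\liminf m_n(x)$ is bounded below by a positive constant for $x>0$, $x\ne\tau$.}

Take $0<\eta<\min_{j\le n}c_j$ and $z=\eta/\lambda$, with $\lambda$ large. Suppose that there is no arrival in $[x-z-S_j,x-S_j)$ for any $j\le n$, and that there are at least $n$ arrivals in $[x-z,x)$. Then nobody leaves the first $n$ positions during $[x-z,x)$, so $Q(x)\ge n$. The last interval is disjoint from the others, so this event has probability at least $e^{-(n+1)\eta}\eta^n/n!$.

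(F3) \emph{Let $n=1$, or let $n=2$ and $c_1=\infty$. If $q_n\to0$ or $c_n=\infty$, then $m_n\to c_n/(1+c_n)$ weakly, where the limit is read as $1$ for $c_n=\infty$.}

Fix $y$ and let $t_j=\int_0^ym_j$. The expected number of arrivals in position $n$ up to age $y$ is $\nu=\lambda(t_{n-1}-t_n)$. Each of them spends exactly $S_n$ there before age $y$, unless his stay is cut short by age $y$ or by an abandonment ahead. The number cut short is at most $r$, where $r=1$ for $n=1$ and $r=2+y/S_1$ for $n=2$. In both cases $r=o(\lambda)$, and
\[
S_n(\nu-r)\le t_n\le S_n\nu+q_ny .
\]
(For $S_n=\infty$, read this as $\nu\le r$.) Hence $t_n=c_n(t_{n-1}-t_n)+o(1)$ if $c_n<\infty$, and $t_{n-1}-t_n\to0$ if $c_n=\infty$. We have $t_0=y$, and for $n=2$ the case $n=1$ gives $t_1\to y$. So $t_n\to yc_n/(1+c_n)$ for every $y$. As $m_n$ is bounded, (F3) follows.

\paragraph{Step 1: one of $c_1,c_2,c_3$ is zero, and $q_2\to0$.} Before $\tau$ we have $\phi_3(x)=\varepsilon e^{-x}$, so~\eqref{eq:W} gives $\int_\tau^\infty m_3|\phi_3|\le\varepsilon\to0$. By (F2) and Fatou's lemma, the $c_n$ cannot all be positive. Since $q_2\le q_1$, (F1) gives $q_2\to0$.

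\paragraph{Step 2: $c_1>0$.} Otherwise $m_1\to0$ uniformly by (F1) and~\eqref{eq:m}, so $K_1\to1$ uniformly. By~\eqref{eq:dens}, $\Pi_1(1/\lambda)\to\beta_1>0$. But $\Pi_1(S_1)\to0$ by~\eqref{eq:W}, which contradicts the optimality of $S_1$.

\paragraph{Step 3: $c_2>0$, and $c_1=\infty$ implies $c_2=\infty$.} Suppose that $c_2=0$, or that $c_2<\infty=c_1$. By (F1), (F3) and~\eqref{eq:m}, $m_1-m_2$ converges weakly to a constant $\vartheta>0$. This constant is $c_1/(1+c_1)$ in the first case and $1/(1+c_2)$ in the second.

Let $s$ vary with $\lambda$ so that $\lambda s\to\eta<\infty$. Let $\rho(a)$ be the probability of an abandonment from position $1$ during $[a,a+s)$. For $w\le s$,
\[
0\le m_1(a)-m_2(a)-K_2(a,a+w)\le\rho(a).
\]
Type ii abandonments from position $1$ are at least $S_1$ apart, and there is at most one of type i. So the integral of $\rho$ over an interval of length $y$ is at most $s(2+(y+s)/S_1)$, which tends to $\eta y/c_1$. By~\eqref{eq:dens} and the continuity of translation in $L^1$,
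\[
\limsup\bigl|\Pi_2(s)-\eta\vartheta\beta_2\bigr|\le\frac{\eta^2}{c_1}\lim\|\phi_2\|_1 .
\]
The threshold $S_2$ corresponds to $\eta=c_2$. In the first case a small $\eta>0$ does strictly better, and in the second case $\eta=c_2+1$ does. Both cases are therefore impossible.

It follows from Step~1 that $c_3=0$. It follows from (F2) and $q_1=\int m_2\,dF$ that $\lim q_1>0$.

\paragraph{Step 4: $c_1<\infty$.} Otherwise $c_2=\infty$ as well. By (F3), $m_1$ and $m_2$ tend weakly to $1$, and so $q_1\to1$. Then~\eqref{eq:W} gives $\lim\Pi_1(S_1)=\lim\int_\tau^\infty\phi_1<0$, which is impossible.

\paragraph{Step 5: $S_2\ge\tau$ for large $\lambda$.} For $n=2,3$, split $K_n(a,x)$ according to the type of the customer in position $1$ at age $a$. The type ii part vanishes for $x-a>S_1$. Its contribution to $\Pi_n(s)$ is therefore constant for $s\ge S_1$, and is bounded in absolute value by $\lambda S_1\|\phi_n\|_1=O(1)$. The type i part vanishes for $x>\tau$, and $\phi_n>0$ before $\tau$.

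For $n=2$ and $x\le\tau$, the type i part is at least $(q_1-q_2)e^{-\lambda(a\wedge S_2)}$. To see this, require that $k=1$ and that nobody arrives in the last $a\wedge S_2$ time units before $a$. Since $q_1-q_2$ has a positive limit, $\Pi_2$ is strictly increasing on $[S_1,\tau]$. If $S_2\le S_1$ along a subsequence, the same bound and $c_1<\infty$ give $\Pi_2(\tau)\to\infty$, whereas $\Pi_2(S_2)=O(1)$ by~\eqref{eq:W}. Hence $S_2\ge\tau$ for large $\lambda$.

\paragraph{Step 6: a profitable deviation in position 3.} If $k=1$, the first arrival before age $\tau$ now stays in position $2$ until $\tau$. For $x\le\tau$, the type i part of $K_3(a,x)$ is thus at least
\[
(q_1-q_2)(1-e^{-\lambda a})-m_3(a).
\]
This tends to $\lim q_1>0$, because $m_3\le\lambda S_3\to0$. By~\eqref{eq:dens} there is a constant $\delta>0$ such that
\[
\Pi_3(\tau)\ge\delta\lambda\varepsilon-O(1)=\delta\sqrt\lambda-O(1)\to\infty .
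\]
But $\Pi_3(S_3)\to0$ by~\eqref{eq:W}. So $S_3$ is not optimal, and this contradiction completes the proof. \qed

\end{document}
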